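\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\Inner}[2]{\left\langle{#1},{#2}\right\rangle}

\begin{document}

\title{A short proof of the iteration-complexity bounds for the generalized alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Adona, Gon\c calves and Melo on the ergodic iteration-complexity of the generalized alternating direction method of multipliers (G-ADMM) with relaxation parameter $\alpha\in(0,2]$. We write the ergodic error as a covariance and observe that it can only increase when the auxiliary points of the method are replaced by midpoints of consecutive iterates. No bound on the auxiliary points is then needed. The resulting constants are no larger than the original ones, do not depend on $\alpha$, and are attained when $\alpha=2$. We also recover the pointwise bound for $\alpha\in(0,2)$.
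\end{abstract}

\section{Introduction}\label{sec:int}

We are concerned with the separable problem
\begin{equation}\label{prob}
\min\{f(x)+g(y): Ax+By=b,\ x\in\R^n,\ y\in\R^p\},
\end{equation}
with proper convex functions $f$ and $g$ and data $A\in\R^{m\times n}$, $B\in\R^{m\times p}$, $b\in\R^m$. Fix $\beta>0$, $\alpha\in(0,2]$ and symmetric positive semidefinite matrices $H_1$, $H_2$. From an arbitrary point $(x_0,y_0,\gamma_0)$, the proximal version of the generalized ADMM (G-ADMM) of Eckstein and Bertsekas \cite{EB} computes
\begin{align}
x_k&\in\argmin_x\Big\{f(x)-\inner{\gamma_{k-1}}{Ax}+\frac\beta2\|Ax+By_{k-1}-b\|^2+\frac12\|x-x_{k-1}\|_{H_1}^2\Big\},\label{stepx}\\
y_k&\in\argmin_y\Big\{g(y)-\inner{\gamma_{k-1}}{By}+\frac\beta2\|\alpha(Ax_k+By_{k-1}-b)+B(y-y_{k-1})\|^2\nonumber\\
&\hspace{7cm}+\frac12\|y-y_{k-1}\|_{H_2}^2\Big\},\label{stepy}\\
\gamma_k&=\gamma_{k-1}-\beta\left[\alpha(Ax_k+By_{k-1}-b)+B(y_k-y_{k-1})\right].\label{stepg}
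\end{align}
Its progress is measured by the residual in the Lagrangian system
\begin{equation}\label{kkt}
0\in T(x,y,\gamma):=\begin{pmatrix}\partial f(x)-A^*\gamma\\ \partial g(y)-B^*\gamma\\ Ax+By-b\end{pmatrix}.
\end{equation}

The main theorem of Adona, Gon\c calves and Melo \cite[Theorem 3.6]{AGM} says that an average over the first $k$ iterations solves \eqref{kkt} up to a residual $-Mr_k^a$, once $\partial f$ and $\partial g$ are replaced by approximate subdifferentials with errors $\varepsilon_{k,x}^a$ and $\varepsilon_{k,y}^a$, and that
\begin{equation}\label{old}
\|r_k^a\|_M\le\frac{2\sqrt{c_\alpha d_0}}{k},\qquad
\varepsilon_{k,x}^a+\varepsilon_{k,y}^a\le\frac{\tilde c_\alpha d_0}{k}.
\end{equation}
Here $M$ is the matrix \eqref{defM} below, $d_0$ is the squared $M$-distance from the initial point to $T^{-1}(0)$, and
\begin{equation}\label{oldc}
\sigma_\alpha=\frac1{1+\alpha(2-\alpha)},\qquad
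c_\alpha=1+\frac{4(2-\alpha)\sigma_\alpha}{\alpha},\qquad
\tilde c_\alpha=\left(\frac92+\frac{6(1+2\alpha)\sigma_\alpha}{\alpha^2}\right)c_\alpha.
\end{equation}
Their proof places the method in a hybrid proximal extragradient (HPE) framework. This takes estimates of a cross term, with a separate argument for the first iteration \cite[Lemma 3.2]{AGM}, and a relative error condition involving $\sigma_\alpha$ and an additional error sequence \cite[Theorem 3.3]{AGM}. To reach $\alpha=2$, they also bound the distance from the iterates $z_k=(x_k,y_k,\gamma_k)$ to the auxiliary points $\tilde z_k$ at which $T$ is evaluated \cite[Lemma 3.5]{AGM}.

In this paper we use none of these three steps to prove, for the same quantities and all $\alpha\in(0,2]$, that
\[
\|r_k^a\|_M\le\frac{2\sqrt{d_0}}{k},\qquad
\varepsilon_{k,x}^a+\varepsilon_{k,y}^a\le\frac{2(k-1)d_0}{k^2}.
\]
The point $\tilde z_k$ differs from the midpoint of $z_{k-1}$ and $z_k$ by $K(z_k-z_{k-1})$, where $K$ is a fixed linear map such that $\inner{Mz}{Kz}\ge0$ for \emph{every} $z$. We use this inequality twice. Applied to the steps $z_i-z_{i-1}$, it gives the usual Fej\'er monotonicity. Applied to the steps \emph{minus their mean}, it allows us to replace the auxiliary points by the midpoints in the ergodic error, and the remaining sum telescopes.

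To our knowledge, this second use and the sharp bound it yields are new. The other ingredients are known, and we reprove them. The matrix $M$ and the inclusion \eqref{incl} are taken from \cite[Lemma 3.1]{AGM}. Deriving Fej\'er monotonicity from a nonnegative quadratic form in the step is the prediction-correction technique of He and Yuan \cite{HY}, which Fang, He, Liu and Yuan \cite{FHLY} applied to the G-ADMM with $\alpha\in(0,2)$. A version of that computation also occurs in the proof of \cite[Lemma 3.2]{AGM}. The ergodic criterion, and its estimation by telescoping around an averaged point, are due to Monteiro and Svaiter \cite{MS10,MS13}. Papers \cite{GMM,SP} carry their HPE analysis over to other ADMM variants.

Short arguments are available for two neighboring results. Paper \cite{LY} bounds the ergodic primal-dual gap of the standard ADMM by viewing it as a proximal point method. Paper \cite[Proposition 1]{CSYZZ}, the closest to ours after \cite{AGM}, obtains bounds of the type \eqref{old} for the degenerate proximal point method with relaxation factor in $(0,2]$, and applies them to an ADMM that relaxes all variables after each sweep. That iteration is not \eqref{stepx}--\eqref{stepg}. Its auxiliary points are resolvent values at the iterates, and its analysis still relies on bounding them.

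\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:prel} fixes the notation and proves the basic estimates for a midpoint-type iteration. Section~\ref{sec:admm} checks that the G-ADMM is such an iteration and deduces its pointwise and ergodic bounds. Appendix~\ref{sec:sharp} shows that the ergodic bounds are attained.

\section{Preliminary results}\label{sec:prel}

The first subsection collects elementary facts on averages. The second contains the main argument.

\subsection{Notation and basic definitions}

All spaces are Euclidean. For a self-adjoint positive semidefinite operator $Q$, we write $\|v\|_Q^2=\inner{Qv}{v}$. An operator $T$ is monotone if $\inner{u-u'}{w-w'}\ge0$ whenever $u\in T(w)$ and $u'\in T(w')$. For a proper convex function $h$, the notation $u\in\partial_\varepsilon h(w)$ means that $h(v)\ge h(w)+\inner{u}{v-w}-\varepsilon$ for all $v$. The subdifferential $\partial h=\partial_0h$ is monotone.

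The mean of $w_1,\dots,w_k$ is denoted by $w_k^a$. The covariance of two sequences indexed by $i$ is
\[
\Cov_k(u_i,w_i):=\frac1k\sum_{i=1}^k\inner{u_i-u_k^a}{w_i-w_k^a}
=\frac1k\sum_{i=1}^k\inner{u_i}{w_i-w_k^a}.
\]
It is symmetric and bilinear, and it vanishes if one of the sequences is constant. In this notation, the classical transportation formula (see, e.g., \cite{BSS}) reads as follows.

\begin{lemma}\label{lem:transp}
Let $h$ be proper and convex, and let $u_i\in\partial h(w_i)$ for $i=1,\dots,k$. Then $\varepsilon:=\Cov_k(u_i,w_i)\ge0$ and $u_k^a\in\partial_\varepsilon h(w_k^a)$.
\end{lemma}
\begin{proof}
Average the inequalities $h(v)\ge h(w_i)+\inner{u_i}{v-w_k^a}-\inner{u_i}{w_i-w_k^a}$. By convexity, $h(w_k^a)$ is finite and $h(v)\ge h(w_k^a)+\inner{u_k^a}{v-w_k^a}-\varepsilon$ for all $v$. The choice $v=w_k^a$ gives $\varepsilon\ge0$.
\end{proof}

\subsection{A midpoint-type framework}\label{sec:frame}

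In this subsection, $T$ is any monotone operator on a space $\Z$ with $T^{-1}(0)\ne\emptyset$. Let $M$ and $K$ be linear operators on $\Z$ such that $M$ is self-adjoint and positive semidefinite and
\begin{equation}\label{pos}
q(z):=2\inner{Mz}{Kz}\ge0\qquad\forall z\in\Z.
\end{equation}
We consider sequences $\{z_k\}_{k\ge0}$ and $\{\tilde z_k\}_{k\ge1}$ that satisfy
\begin{equation}\label{frame}
-M\Delta z_k\in T(\tilde z_k),\qquad \tilde z_k=\bar z_k+K\Delta z_k\qquad\forall k\ge1,
\end{equation}
where $\Delta z_k:=z_k-z_{k-1}$ and $\bar z_k:=(z_{k-1}+z_k)/2$. Put
\begin{equation}\label{defs}
d_0:=\inf_{z^*\in T^{-1}(0)}\|z_0-z^*\|_M^2,\qquad
r_k^a:=\frac1k\sum_{i=1}^k\Delta z_i=\frac{z_k-z_0}{k}.
\end{equation}

\begin{theorem}\label{th:frame}
If \eqref{pos} and \eqref{frame} hold, then, for every $k\ge1$:
\begin{itemize}
\item[(a)] $\|z_k-z_0\|_M\le2\sqrt{d_0}$ and $\sum_{i=1}^kq(\Delta z_i)\le d_0$;
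\item[(b)] $\Cov_k(-M\Delta z_i,\tilde z_i)\le2(k-1)d_0/k^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Summing the identities $2\inner{-M\Delta z_i}{\bar z_i-z}=\|z_{i-1}-z\|_M^2-\|z_i-z\|_M^2$ gives
\begin{equation}\label{tele}
2\sum_{i=1}^k\inner{-M\Delta z_i}{\bar z_i-z}=\|z_0-z\|_M^2-\|z_k-z\|_M^2=:\phi(z)\qquad\forall z\in\Z.
\end{equation}

(a) Let $z^*\in T^{-1}(0)$. By the monotonicity of $T$, \eqref{frame} and \eqref{tele},
\[
0\le2\sum_{i=1}^k\inner{-M\Delta z_i}{\tilde z_i-z^*}
=\|z_0-z^*\|_M^2-\|z_k-z^*\|_M^2-\sum_{i=1}^kq(\Delta z_i).
\]
Both subtracted quantities are nonnegative, so each is at most $\|z_0-z^*\|_M^2$. The triangle inequality then gives $\|z_k-z_0\|_M\le2\|z_0-z^*\|_M$. Now take the infimum over $z^*$.

(b) Since $M$ and $K$ are linear, \eqref{pos} yields
\[
\Cov_k(M\Delta z_i,K\Delta z_i)=\frac1{2k}\sum_{i=1}^kq(\Delta z_i-r_k^a)\ge0.
\]
Hence, by \eqref{frame} and \eqref{tele},
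\[
\Cov_k(-M\Delta z_i,\tilde z_i)\le\Cov_k(-M\Delta z_i,\bar z_i)=\frac{\phi(\bar z_k^a)}{2k}.
\]
The function $\phi$ is affine, $\phi(z_0)+\phi(z_k)=0$, and $\phi(z_i)\le\|z_0-z_i\|_M^2\le4d_0$ by (a). Therefore
\[
\phi(\bar z_k^a)=\frac1k\sum_{i=1}^k\frac{\phi(z_{i-1})+\phi(z_i)}2
=\frac1k\sum_{i=1}^{k-1}\phi(z_i)\le\frac{4(k-1)d_0}{k}.\qedhere
\]
\end{proof}

\section{The generalized ADMM and its convergence rates}\label{sec:admm}

From now on, $\Z=\R^n\times\R^p\times\R^m$ and $T$ is the operator in \eqref{kkt}. It is monotone, being the sum of $\partial f\times\partial g\times\{-b\}$ and a skew-symmetric linear map. We let $z_k=(x_k,y_k,\gamma_k)$ be any sequence satisfying \eqref{stepx}--\eqref{stepg} and, as in \cite{AGM}, we assume:
\begin{itemize}
\item[\bf A1)] the system \eqref{kkt} has a solution.
\end{itemize}

\subsection{The generalized ADMM as an instance of the midpoint-type framework}

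Write $\Delta z_k=(\Delta x_k,\Delta y_k,\Delta\gamma_k)$ and, following \cite{AGM}, define
\[
\tilde\gamma_k:=\gamma_{k-1}-\beta(Ax_k+By_{k-1}-b),\qquad \tilde z_k:=(x_k,y_k,\tilde\gamma_k),
\]
\begin{equation}\label{defM}
M:=\begin{bmatrix}
H_1&0&0\\
0&H_2+\frac\beta\alpha B^*B&\frac{1-\alpha}\alpha B^*\\[1mm]
0&\frac{1-\alpha}\alpha B&\frac1{\alpha\beta}I_m
\end{bmatrix}.
\end{equation}
This matrix is positive semidefinite because $\|\beta By\|^2+2(1-\alpha)\inner{\beta By}{\gamma}+\|\gamma\|^2\ge0$ when $|1-\alpha|\le1$. Let $d_0$ and $r_k^a$ be given by \eqref{defs}. For $z=(x,y,\gamma)$, set
\[
s=s(z):=\frac{\gamma+\beta By}{\alpha},\qquad Kz:=\frac12\,(x,\ y,\ 2s-\gamma).
\]
With this abbreviation, \eqref{defM} becomes
\begin{equation}\label{Ms}
Mz=\big(H_1x,\ H_2y+B^*(s-\gamma),\ s/\beta-By\big).
\end{equation}

\begin{lemma}\label{lem:inst}
For every $\alpha\in(0,2]$, conditions \eqref{pos} and \eqref{frame} hold.
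\end{lemma}
\begin{proof}
Since $\inner{s-\gamma}{By}+\inner{s/\beta-By}{2s-\gamma}=\inner{s}{2s-\gamma-\beta By}/\beta$ and $\gamma+\beta By=\alpha s$, formula \eqref{Ms} gives
\begin{equation}\label{qform}
q(z)=\|x\|_{H_1}^2+\|y\|_{H_2}^2+\frac{2-\alpha}{\beta}\|s(z)\|^2\ge0,
\end{equation}
which is \eqref{pos}. Next, the update \eqref{stepg} says that
\begin{equation}\label{sk}
s(\Delta z_k)=-\beta(Ax_k+By_{k-1}-b)=\tilde\gamma_k-\gamma_{k-1}.
\end{equation}
Thus $\bar z_k+K\Delta z_k=(x_k,y_k,\gamma_{k-1}+s(\Delta z_k))=\tilde z_k$. Finally, the optimality conditions of \eqref{stepx} and \eqref{stepy} are
\begin{equation}\label{opt}
u_k:=A^*\tilde\gamma_k-H_1\Delta x_k\in\partial f(x_k),\qquad
v_k:=B^*\gamma_k-H_2\Delta y_k\in\partial g(y_k),
\end{equation}
and substituting \eqref{sk} into \eqref{Ms} yields
\begin{equation}\label{incl}
-M\Delta z_k=\big(u_k-A^*\tilde\gamma_k,\ v_k-B^*\tilde\gamma_k,\ Ax_k+By_k-b\big)\in T(\tilde z_k).
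\end{equation}
This proves \eqref{frame}.
\end{proof}

\subsection{Iteration-complexity bounds for the generalized ADMM}

We treat the pointwise bound first. It is not used in the proof of the ergodic theorem.

\begin{theorem}[\bf Pointwise convergence]\label{th:point}
Let $\alpha\in(0,2)$ and $\mu_\alpha:=\max\{1,\alpha/(2-\alpha)\}$. For every $k\ge1$, we have $0\in M\Delta z_k+T(\tilde z_k)$ and
\[
\min_{1\le i\le k}\|\Delta z_i\|_M\le\sqrt{\frac{(4+\mu_\alpha)d_0}{k}}.
\]
\end{theorem}
\begin{proof}
The inclusion is \eqref{incl}. By \eqref{Ms},
\[
\|\Delta z_i\|_M^2=\|\Delta x_i\|_{H_1}^2+\|\Delta y_i\|_{H_2}^2+\frac\alpha\beta\|s(\Delta z_i)\|^2-2\inner{B\Delta y_i}{\Delta\gamma_i}.
\]
For $i\ge2$ we use the monotonicity of $\partial g$ in the standard way, as \cite{AGM} also does. From \eqref{opt} and $2\inner{H_2\Delta y_{i-1}}{\Delta y_i}\le\|\Delta y_{i-1}\|_{H_2}^2+\|\Delta y_i\|_{H_2}^2$ we get
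\[
0\le2\inner{v_i-v_{i-1}}{\Delta y_i}\le2\inner{B\Delta y_i}{\Delta\gamma_i}-\|\Delta y_i\|_{H_2}^2+\|\Delta y_{i-1}\|_{H_2}^2.
\]
Add the last two displays, sum over $i$, and apply \eqref{qform} and Theorem~\ref{th:frame}(a):
\[
\sum_{i=2}^k\|\Delta z_i\|_M^2
\le\sum_{i=2}^k\Big(\|\Delta x_i\|_{H_1}^2+\|\Delta y_{i-1}\|_{H_2}^2+\frac\alpha\beta\|s(\Delta z_i)\|^2\Big)
\le\mu_\alpha\sum_{i=1}^kq(\Delta z_i)\le\mu_\alpha d_0.
\]
Theorem~\ref{th:frame}(a) also gives $\|\Delta z_1\|_M^2\le4d_0$, and the bound follows.
\end{proof}

Theorem~\ref{th:point} implies \cite[Theorem 3.4]{AGM}, where the place of $4+\mu_\alpha$ is taken by
\[
\frac{2[\alpha(1+\sigma_\alpha)+8(2-\alpha)\sigma_\alpha]}{\alpha(1-\sigma_\alpha)}
=\frac{16}{\alpha^2}+2+\frac4{\alpha(2-\alpha)}>4+\mu_\alpha.
\]

We now come to the main result.

\begin{theorem}[\bf Ergodic convergence]\label{th:erg}
Let $\alpha\in(0,2]$, let $(x_k^a,y_k^a,\tilde\gamma_k^a)$ be the mean of $\tilde z_1,\dots,\tilde z_k$, and define
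\begin{align*}
\varepsilon_{k,x}^a&:=\frac1k\sum_{i=1}^k\inner{H_1\Delta x_i-A^*\tilde\gamma_i}{x_k^a-x_i},\\
\varepsilon_{k,y}^a&:=\frac1k\sum_{i=1}^k\Inner{\Big(H_2+\frac\beta\alpha B^*B\Big)\Delta y_i+\frac{1-\alpha}\alpha B^*\Delta\gamma_i-B^*\tilde\gamma_i}{y_k^a-y_i}.
\end{align*}
For every $k\ge1$, these two numbers are nonnegative, and
\begin{equation}\label{ergincl}
0\in Mr_k^a+\begin{pmatrix}
\partial_{\varepsilon_{k,x}^a}f(x_k^a)-A^*\tilde\gamma_k^a\\[1mm]
\partial_{\varepsilon_{k,y}^a}g(y_k^a)-B^*\tilde\gamma_k^a\\[1mm]
Ax_k^a+By_k^a-b
\end{pmatrix},
\end{equation}
\begin{equation}\label{ergbd}
\|r_k^a\|_M\le\frac{2\sqrt{d_0}}{k},\qquad
\varepsilon_{k,x}^a+\varepsilon_{k,y}^a\le\frac{2(k-1)d_0}{k^2}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{defM} and \eqref{incl}, the left entries of the inner products in the two definitions are $-u_i$ and $-v_i$. Thus $\varepsilon_{k,x}^a=\Cov_k(u_i,x_i)$ and $\varepsilon_{k,y}^a=\Cov_k(v_i,y_i)$. By \eqref{opt} and Lemma~\ref{lem:transp}, both are nonnegative, $u_k^a\in\partial_{\varepsilon_{k,x}^a}f(x_k^a)$ and $v_k^a\in\partial_{\varepsilon_{k,y}^a}g(y_k^a)$. Averaging the equality in \eqref{incl} now gives \eqref{ergincl}. The same equality shows that
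\[
\Cov_k(-M\Delta z_i,\tilde z_i)=\varepsilon_{k,x}^a+\varepsilon_{k,y}^a-\Cov_k(\tilde\gamma_i,Ax_i+By_i)+\Cov_k(Ax_i+By_i-b,\tilde\gamma_i),
\]
and the last two terms cancel. Since $r_k^a=(z_k-z_0)/k$, the bounds \eqref{ergbd} follow from Lemma~\ref{lem:inst} and Theorem~\ref{th:frame}.
\end{proof}

By \eqref{oldc}, $c_\alpha\ge1$ and $\tilde c_\alpha\ge9/2$ for all $\alpha\in(0,2]$. Hence \eqref{ergbd} implies \eqref{old}, and Theorem~\ref{th:erg} contains every assertion of \cite[Theorem 3.6]{AGM}. For comparison with the constant $2$ in \eqref{ergbd}, note that $\tilde c_1=81/2$, $\tilde c_2=12$, and $\tilde c_\alpha\to\infty$ as $\alpha\to0$. In terms of complexity, both quantities in \eqref{ergbd} are at most a tolerance $\varepsilon>0$ as soon as $k\ge2\max\{\sqrt{d_0},d_0\}/\varepsilon$.

\appendix
\section{Appendix (Sharpness of Theorem~\ref{th:erg})}\label{sec:sharp}

A single example gives equality in both bounds of \eqref{ergbd} for all $k$, so neither can be improved uniformly in $\alpha\in(0,2]$. Take $n=p=m=1$ and
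\[
f(x)=\max\{-x,0\},\quad g=0,\quad A=1,\quad B=-1,\quad b=0,\quad \alpha=2,\quad\beta=1,\quad H_1=H_2=0,
\]
and start from $z_0=(0,-1,0)$. Then $\|z\|_M^2=(y+\gamma)^2/2$ and $T^{-1}(0)=\{(t,t,0):t\ge0\}$, so $d_0=1/2$. By \eqref{opt}, $\gamma_k=0$ for all $k$, and the method reduces to
\[
x_k=\argmin_x\Big\{f(x)+\frac12(x-y_{k-1})^2\Big\},\qquad y_k=2x_k-y_{k-1}.
\]
Hence $z_1=(0,1,0)$ and $z_k=(1,1,0)$ for $k\ge2$. The only nonzero subgradient in \eqref{opt} is $u_1=-1$, and $x_k^a=(k-1)/k$. Consequently,
\[
\|r_k^a\|_M=\frac{\sqrt2}{k}=\frac{2\sqrt{d_0}}k,\qquad
\varepsilon_{k,x}^a+\varepsilon_{k,y}^a=\frac{k-1}{k^2}=\frac{2(k-1)d_0}{k^2}.
\]

The sequence $\{y_k\}$ is also the proximal point iteration for $\partial f$ with relaxation factor $2$. For that iteration, the first arXiv version of \cite[Proposition 1(b)]{CSYZZ} states an error bound equal to $d_0/(2k)$ in our notation, which the example exceeds for $k\ge2$. The discrepancy comes from a factor $2$ omitted in the last display of that proof. With the factor restored, their argument gives $2d_0/k$.

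\begin{thebibliography}{99}

\bibitem{AGM}
V.~A. Adona, M.~L.~N. Gon\c calves, and J.~G. Melo.
Iteration-complexity analysis of a generalized alternating direction method of multipliers.
{\em J. Global Optim.}, 73:331--348, 2019. Statements are numbered as in arXiv:1705.06191.

\bibitem{BSS}
R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter.
$\varepsilon$-enlargements of maximal monotone operators: theory and applications.
In {\em Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, pages 25--43. Kluwer, 1999.

\bibitem{CSYZZ}
K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao.
Peaceman-Rachford splitting method converges ergodically for solving convex optimization problems.
arXiv:2501.07807v1, 2025.

\bibitem{EB}
J.~Eckstein and D.~P. Bertsekas.
On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators.
{\em Math. Program.}, 55:293--318, 1992.

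\bibitem{FHLY}
E.~X. Fang, B.~He, H.~Liu, and X.~Yuan.
Generalized alternating direction method of multipliers: new theoretical insights and applications.
{\em Math. Program. Comput.}, 7(2):149--187, 2015.

\bibitem{GMM}
M.~L.~N. Gon\c calves, J.~G. Melo, and R.~D.~C. Monteiro.
Extending the ergodic convergence rate of the proximal ADMM.
arXiv:1611.02903, 2016.

\bibitem{HY}
B.~He and X.~Yuan.
On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method.
{\em SIAM J. Numer. Anal.}, 50(2):700--709, 2012.

\bibitem{LY}
H.~Lu and J.~Yang.
On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM.
arXiv:2305.02165, 2023.

\bibitem{MS10}
R.~D.~C. Monteiro and B.~F. Svaiter.
On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean.
{\em SIAM J. Optim.}, 20(6):2755--2787, 2010.

\bibitem{MS13}
R.~D.~C. Monteiro and B.~F. Svaiter.
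Iteration-complexity of block-decomposition algorithms and the alternating direction method of multipliers.
{\em SIAM J. Optim.}, 23(1):475--507, 2013.

\bibitem{SP}
L.~Shen and S.~Pan.
Weighted iteration complexity of the sPADMM on the KKT residuals for convex composite optimization.
arXiv:1611.03167, 2016.

\end{thebibliography}

\end{document}
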